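\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand*{\R}{\mathbb R}
\newcommand*{\N}{\mathbb N}
\newcommand*{\bT}{\mathbb T}
\newcommand*{\cF}{\mathcal F}
\newcommand*{\cA}{\mathcal A}
\newcommand*{\cC}{\mathcal C}
\newcommand*{\cL}{\mathcal L}
\newcommand*{\cR}{\mathcal R}
\newcommand*{\sA}{\mathsf A}
\newcommand*{\sB}{\mathsf B}
\newcommand*{\sU}{\mathsf U}
\newcommand*{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theo]{Example}
\newtheorem{remark}[theo]{Remark}

\title{Optimal trade execution in an order book model with stochastic shape and freely chosen trading dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
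\maketitle

\begin{abstract}
We study the liquidation of a position in a limit order book with random shape and random resilience. The investor may submit only a given number of orders and chooses their dates as stopping times. Under a supermartingale condition on the book, together with integrability and coercivity conditions, we prove that optimal strategies exist and characterize them by a recursion in one real variable. Time is either discrete, or continuous with quasi-left-continuous data. For a block-shaped book the recursion is scalar, and the main theorem of Ackermann, Kruse and Urusov is the discrete-time case with an order for every date. For block-shaped books with finitely many smooth liquidity regimes we show that the excess costs of $K$ orders are $O(K^{-2})$, and we identify the constant. On the best deterministic grid they are of exact order $K^{-1}$ already in a two-regime example.
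\end{abstract}

\section*{Introduction}

The costs of a large order depend on how much volume the order book offers at each price and on how fast the book refills. Both change unpredictably during the day. An investor who splits a position into a limited number of orders therefore has two decisions to make: how large each order should be, and when to send it.

Ackermann, Kruse and Urusov \cite[Theorem~2.1]{AKU1} settle the first question for a block-shaped book in which the investor may trade at every date of a prescribed grid. Let $\gamma$ be the price impact, $\eta_{n+1}=\gamma_{n+1}/\gamma_n$, and let $\beta$ be the resilience factor. They assume $E_n[\beta_{n+1}^2/\eta_{n+1}]<1$ and moments of all orders, and they show that the minimal costs for a position $x$ and an initial price deviation $d$ are
\begin{equation}\label{eq:intro}
\frac{Y_n}{\gamma_n}(d-\gamma_nx)^2-\frac{d^2}{2\gamma_n},
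\end{equation}
where $Y$ solves an explicit backward recursion. We extend this theorem in three respects.
\begin{enumerate}[(a)]
\item The book may have a general random shape, and the resilience may be random and nonlinear. The problem is then not linear-quadratic, and we do not assume that it is convex.
\item The number of orders is limited, and their dates are stopping times chosen by the investor.
\item These dates may range over a finite set or over an interval.
\end{enumerate}

Theorem~\ref{thm:main} gives the value function, shows that optimal strategies exist and characterizes all of them. Its structural assumption is that the cost of the volume missing from the book is a supermartingale while the investor waits. We also need first moments and a coercivity condition. In continuous time the data and the filtration have to be quasi-left-continuous, and there are two alternative coercivity conditions. One covers general shapes, including examples with volume and with price reversion. The other covers block-shaped books whose depth may be diffusive. The main difficulty is that a minimizing sequence may place ever larger orders and reverse them ever sooner. The structural assumption of \cite{AKU1} alone does not prevent this (Example~\ref{ex:counter}).

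For a block-shaped book, \eqref{eq:intro} remains valid with a process $Y^K$ that depends on the number $K$ of remaining orders, and the optimal dates can be chosen independently of $x$ and $d$ (Theorem~\ref{thm:block}). In discrete time with enough orders we recover \cite[Theorem~2.1]{AKU1}, including uniqueness.

We then measure what the choice of dates is worth. Consider a block-shaped book whose depth and resilience are smooth functions of time and of a finite Markov chain, subject to a strict version of the structural assumption. Theorem~\ref{thm:rate} gives constants $C_1,C_2\ge0$, determined by ordinary differential equations, such that the excess over the costs with unlimited trading is
\[
\frac{C_1+o(1)}{K}\quad\text{on the best deterministic grid},\qquad
\frac{C_2+o(1)}{K^2}\quad\text{with optimal dates}.
\]
Both constants are positive in Example~\ref{ex:two}. There, the strategy of \cite{AKU1} needs a multiple of $K^2$ orders to match $K$ freely timed ones, whichever grid is used. We do not determine the rate for diffusive liquidity or for other shapes.

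Section~\ref{sec:model} describes the model, Section~\ref{sec:main} contains the solution, and Section~\ref{sec:regime} treats regime-switching liquidity. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof}, using two lemmas on optimal stopping from Appendix~\ref{app:stop}.

\subsection*{Further discussion of the literature}

The block-shaped model is due to Obizhaeva and Wang \cite{OW}, and general shapes were introduced in \cite{AFS}. Besides \cite{AKU1}, the closest works are \cite{AS} and \cite{AA}. Alfonsi and Schied \cite{AS} allow a given number of orders at stopping times, for a book that is constant in time and has deterministic resilience. Under conditions on the shape they show that the optimal dates are deterministic and equally spaced in the clock of the resilience. Alfonsi and Infante Acevedo \cite{AA} let the depth vary deterministically. They point out that the dates then have no such simple description, and they work on a fixed grid. With random liquidity, trading in one direction is studied in \cite{FSU19} for block-shaped books and in \cite{CHLP} for Markovian books of general shape. Regime-switching resilience appears in \cite{Siu}. The continuous-time theory of \cite{AKU2,AKU3,AKU4} concerns linear impact and does not limit the number of orders.

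Several of our tools are borrowed. Taking the impact as the control and summing the costs by parts is familiar from \cite{AS,FSU14}. Our state variable $H$ is a nonlinear version of the hidden deviation of \cite{AKU3}, and Lemma~\ref{lem:ric} is an analogue with jumps of \cite[Theorem~3.1]{AKU2}. Martini and Patry \cite{MP} treat quadratic hedging with a given number of transactions by successive optimal stopping. In the discretization of hedging strategies, stopping times are known to improve the constant in continuous models \cite{Fuk,GL} and the rate in models with jumps \cite{RT}. The factor $\frac1{12}$ and the cube root in Theorem~\ref{thm:rate} are classical in quantization \cite{GN}, and our treatment of the remaining budget follows the approach to fuel constraints in \cite{AJK}.

\section{A trade execution problem with stochastic order book shape and a limited number of orders}\label{sec:model}

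\paragraph{Mathematical formulation}
Let $\bT=\{0,\dots,T\}$ or $\bT=[0,T]$, and let $(\Omega,\cF,(\cF_t)_{t\in\bT},P)$ be a filtered probability space. The letters $\tau,\nu$ denote $\bT$-valued stopping times, and $E_\tau=E[\,\cdot\,|\cF_\tau]$. We write $\min$ for an essential infimum that is attained.

A process $X$ with values in a metric space is called \emph{regular} if it is adapted and, in continuous time, is c\`adl\`ag and satisfies $X_{\tau_i}\to X_\tau$ a.s.\ whenever $\tau_i\uparrow\tau$. A \emph{regular field} is a regular process with values in $C(\R^m)$, equipped with locally uniform convergence. Regularity is preserved by continuous maps, such as composition of fields, and by a.s.\ limits that are uniform in $t$. In continuous time we assume the usual conditions and that all c\`adl\`ag martingales are regular. This holds, for instance, in the filtration of a L\'evy process or of a finite Markov chain.

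The data are two regular fields $G$ and $A$ on $\R$. We require that $G\ge0$, that $G_t(0)=A_t(0)=0$, and that each $A_t$ is an increasing bijection of $\R$. Put $B_t(\theta)=G_t(A_t(\theta))$. The following assumption is in force throughout.
\begin{description}
\item[(S)] For every $\theta\in\R$ the process $B(\theta)$ is a supermartingale, and for every $R>0$
\[
\Theta_R:=\sup_{t\in\bT}\ \sup_{|y|,|\theta|\le R}G_t(y+A_t(\theta))\in L^1 .
\]
\end{description}
By approximation, $E_\tau[B_\nu(\theta)]\le B_\tau(\theta)$ for all $\nu\ge\tau$ and all $\cF_\tau$-measurable $\theta$.

For $K\in\N_0$ and $x\in\R$, a strategy in $\cA^K_\tau(x)$ consists of stopping times $\tau=\tau_0\le\dots\le\tau_K$ and real $\cF_{\tau_j}$-measurable variables $\xi_j$ with $x+\sum_{j=0}^K\xi_j=0$. Given $e\in\R$, define
\[
e_0=e,\qquad\theta_j=A_{\tau_j}^{-1}(e_j+\xi_j),\qquad e_{j+1}=A_{\tau_{j+1}}(\theta_j),\qquad x_j=x+\sum_{i<j}\xi_i .
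\]
The costs of the strategy are $\cC=\sum_{j=0}^K\big(G_{\tau_j}(e_j+\xi_j)-G_{\tau_j}(e_j)\big)$. With $H_j=e_j-x_j$ we have $e_K+\xi_K=H_K$, and therefore
\begin{align}
H_{j+1}&=H_j+A_{\tau_{j+1}}(\theta_j)-A_{\tau_j}(\theta_j),\label{eq:H}\\
\cC&=-G_\tau(e)+\sum_{j<K}\big(B_{\tau_j}(\theta_j)-B_{\tau_{j+1}}(\theta_j)\big)+G_{\tau_K}(H_K).\label{eq:C}
\end{align}
For given dates, choosing the $\xi_j$ is the same as choosing arbitrary $\cF_{\tau_j}$-measurable $\theta_j$, $j<K$. The expected costs and the value function are
\begin{align}
J&=-G_\tau(e)+E_\tau\Big[\sum_{j<K}E_{\tau_j}\big[B_{\tau_j}(\theta_j)-B_{\tau_{j+1}}(\theta_j)\big]+G_{\tau_K}(H_K)\Big],\label{eq:J}\\
V^K_\tau(x,e)&=\essinf_{\cA^K_\tau(x)}J.\notag
\end{align}
All summands under the outer expectation in \eqref{eq:J} are nonnegative, so $J\in(-\infty,\infty]$ is defined for every strategy.

\paragraph{Financial interpretation}
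The investor trades at time $\tau$ and may send $K$ further orders. The variable $e_j$ is the signed volume missing from the book just before order $j$, and $G_t(e)$ is the cost of taking the volume $e$ from an undisturbed book at time $t$. Between orders, the missing volume follows one of the curves $t\mapsto A_t(\theta)$. An order changes the missing volume and the position by the same amount, so it leaves $H$ unchanged. As in \cite{AKU1}, there is no spread, and costs are measured relative to an unaffected martingale price.

Suppose that the book has density $f_t(y)>0$ at distance $y$ from the unaffected price, with infinite volume on both sides, and put $F_t(d)=\int_0^df_t(y)\,dy$. Then $G_t(F_t(d))=\int_0^dyf_t(y)\,dy$. For a positive process $b$, the choices $A_t(\theta)=b_t\theta$ and $A_t(\theta)=F_t(b_t\theta)$ are random versions of the volume reversion and the price reversion of \cite{AFS}. We call the model \emph{block-shaped} if $f_t\equiv1/\gamma_t$ and the price reverts, that is,
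\[
G_t(e)=\frac{\gamma_t}2e^2,\qquad A_t(\theta)=\sA_t\theta,\qquad B_t(\theta)=\sB_t\theta^2,\qquad
\sA=\frac b\gamma,\quad\sB=\frac{b^2}{2\gamma}.
\]
The price deviation is then $d=\gamma e$, and we write $\beta_{\tau,\nu}=b_\nu/b_\tau$ and $\eta_{\tau,\nu}=\gamma_\nu/\gamma_\tau$. After a shift of time, the model of \cite{AKU1} is the discrete block-shaped model with $b_n=\beta_1\cdots\beta_n$.

\begin{remark}\label{rem:J}
If $E_\tau|\cC|<\infty$, then $J=E_\tau[\cC]$. Indeed, subtract the variable under the outer expectation in \eqref{eq:J} from $\cC+G_\tau(e)$. The difference is the terminal value of a local martingale in the filtration $(\cF_{\tau_j})_{j\le K}$, started at $0$, and it is at most $\cC+G_\tau(e)$. In finite discrete time, a local martingale started at $0$ whose terminal value has an integrable positive part is a martingale \cite{JS}. Apply this after localizing on sets in $\cF_\tau$.

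Restricting to strategies with $E_\tau|\cC|<\infty$ does not change $V^K_\tau$. To see this, modify a given strategy by closing the position at the first $j<K$ with $|\theta_j|\vee|H_j-A_{\tau_j}(\theta_j)|>R_j$. By \eqref{eq:C} and (S), the new costs are conditionally integrable. The value $J$ increases by at most $\sum_jE_\tau[G_{\tau_j}(H_j)1_{\{\text{closure at }j\}}]$, and for $j\ge1$ the $j$th integrand is at most $\Theta_{R_{j-1}}$. This sum vanishes if we let $R_{K-1},\dots,R_0$ tend to infinity in this order.
\end{remark}

\section{Characterization of minimal costs, optimal dates and optimal order sizes}\label{sec:main}

We need one of the following coercivity conditions.
\begin{description}
\item[(D)] Time is discrete. For $n<T$, the continuous version of $\theta\mapsto E_n[B_n(\theta)-B_{n+1}(\theta)]$ tends to $\infty$ a.s.\ as $|\theta|\to\infty$.
\item[(C1)] Time is continuous. For every $i\in\N$ there is a constant $R_i$ such that, for $|\theta|\ge R_i$ and $\tau\le\nu$,
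\[
E_\tau[B_\tau(\theta)-B_\nu(\theta)]\ge i\,E_\tau\big[\nu-\tau+|A_\nu(\theta)-A_\tau(\theta)|\big].
\]
\item[(C2)] Time is continuous, the model is block-shaped, and $\sup_t1/\gamma_t\in L^2$. For all $\tau\le\nu$ we have $E_\tau[\beta_{\tau,\nu}^2/\eta_{\tau,\nu}]<1$ on $\{\tau<\nu\}$. For some constant $L>0$, both processes $L\sB\pm\sA$ are supermartingales.
\end{description}
For a field $U\ge0$, dates $\tau\le\nu$ and $\cF_\tau$-measurable $h,\theta$, set
\[
\cR_{\tau,\nu}U(h,\theta)=E_\tau\big[U_\nu\big(h+A_\nu(\theta)-A_\tau(\theta)\big)+B_\tau(\theta)-B_\nu(\theta)\big].
\]

\begin{theo}\label{thm:main}
Assume (S) and one of (D), (C1), (C2). Then there are regular fields $G=U^0\ge U^1\ge\dots\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item For $k\ge1$, every $\tau$ and every $\cF_\tau$-measurable $h$,
\begin{equation}\label{eq:rec}
U^k_\tau(h)=\min\big\{\cR_{\tau,\nu}U^{k-1}(h,\theta):\ \nu\ge\tau,\ \theta\text{ is }\cF_\tau\text{-measurable}\big\}.
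\end{equation}
\item For all $K,\tau,x,e$,
\begin{equation}\label{eq:V}
V^K_\tau(x,e)=U^K_\tau(e-x)-G_\tau(e).
\end{equation}
A strategy is optimal if and only if, for each $j<K$, the pair $(\tau_{j+1},\theta_j)$ attains the minimum in \eqref{eq:rec} for $(k,\tau,h)=(K-j,\tau_j,H_j)$. In particular, an optimal strategy exists.
\item Assume (D) and $K\ge T-n$. Then $U_n:=U^K_n$ does not depend on $K$, and $U_n(h)=\min_\theta\cR_{n,n+1}U(h,\theta)$ for $n<T$ and $h\in\R$. The net trades of any optimal strategy at the dates $n,\dots,T$ form an optimal strategy in $\cA^{T-n}_n(x)$.
\end{enumerate}
\end{theo}

The proof is given in Appendix~\ref{app:proof}. By \eqref{eq:V} we have $V^K_\tau(0,0)=0$, so a round trip that starts from an undisturbed book is never profitable in expectation.

In the block-shaped model the minimization over $\theta$ is explicit. For a positive process $Y$, and with $\beta=\beta_{\tau,\nu}$ and $\eta=\eta_{\tau,\nu}$, put
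\[
\mathsf m_{\tau,\nu}(Y)=E_\tau[Y_\nu(\beta-\eta)],\qquad
\mathsf a_{\tau,\nu}(Y)=E_\tau\Big[\frac{Y_\nu}\eta(\beta-\eta)^2+\frac12\Big(1-\frac{\beta^2}\eta\Big)\Big].
\]
Both vanish on $\{\nu=\tau\}$, where we use the convention $0/0=0$.

\begin{theo}\label{thm:block}
Let the model be block-shaped. In discrete time assume that $\gamma_n,b_n^2/\gamma_n\in L^1$ for all $n$ and that $E_n[\beta_{n,n+1}^2/\eta_{n,n+1}]<1$ for $n<T$. In continuous time assume (S) and (C2). Then
\[
V^K_\tau(x,d/\gamma_\tau)=\frac{Y^K_\tau}{\gamma_\tau}(d-\gamma_\tau x)^2-\frac{d^2}{2\gamma_\tau},\qquad0<Y^K_\tau\le\frac12,
\]
where the regular processes $Y^k$ are given by $Y^0=\frac12$ and
\begin{equation}\label{eq:Y}
Y^k_\tau=\min_{\nu\ge\tau}\Big\{E_\tau[\eta_{\tau,\nu}Y^{k-1}_\nu]-\frac{\mathsf m_{\tau,\nu}(Y^{k-1})^2}{\mathsf a_{\tau,\nu}(Y^{k-1})}\Big\}.
\end{equation}
Let $\tau_{j+1}$ attain the minimum for $(k,\tau)=(K-j,\tau_j)$, and write $d_j=\gamma_{\tau_j}e_j$. These dates are optimal for all $x$ and $d$, with the orders
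\begin{equation}\label{eq:xi}
\xi_j=\frac{\mathsf m_{\tau_j,\tau_{j+1}}(Y^{K-j-1})}{\mathsf a_{\tau_j,\tau_{j+1}}(Y^{K-j-1})}\Big(x_j-\frac{d_j}{\gamma_{\tau_j}}\Big)-\frac{d_j}{\gamma_{\tau_j}}\quad(j<K),\qquad\xi_K=-x_K .
\end{equation}
In discrete time with $K\ge T-n$, the variable $Y_n:=Y^K_n$ does not depend on $K$. It satisfies \eqref{eq:Y} with $\nu=n+1$ for $n<T$, and the optimal net trade at each date is unique.
\end{theo}

\begin{proof}
In discrete time, (S) and (D) hold because $\Theta_R\le R^2\max_n(\gamma_n+b_n^2/\gamma_n)$ and $E_n[\sB_{n+1}]<\sB_n$. So Theorem~\ref{thm:main} applies in both cases; its proof covers $\cF_\tau$-measurable initial values $e$ as well. Suppose that $U^{k-1}_t(h)=\gamma_tY^{k-1}_th^2$ with $Y^{k-1}>0$. With $u=\sA_\tau\theta$ we find
\[
\gamma_\tau^{-1}\cR_{\tau,\nu}U^{k-1}(h,\theta)=h^2E_\tau[\eta_{\tau,\nu}Y^{k-1}_\nu]+2hu\,\mathsf m_{\tau,\nu}(Y^{k-1})+u^2\mathsf a_{\tau,\nu}(Y^{k-1}).
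\]
On $\{\nu>\tau\}$ we have $\mathsf a>0$, and the unique minimizer is $u=-h\mathsf m/\mathsf a$. Hence $U^k_t(h)=\gamma_tY^k_th^2$, where $Y^k=U^k(1)/\gamma$ satisfies \eqref{eq:Y}. Since $u=e_j+\xi_j$ and $h=e_j-x_j$ at step $j$, we also get \eqref{eq:xi}.

The bound $Y^k\le\frac12$ is $U^k\le G$. For positivity, take a minimizer $(\nu,\theta)$ for $h=1$. On $\{\nu>\tau,\theta\ne0\}$ we have $E_\tau[B_\tau(\theta)-B_\nu(\theta)]>0$, and on the complement $U^k_\tau(1)=E_\tau[U^{k-1}_\nu(1)]>0$. The last assertions follow from Theorem~\ref{thm:main}(ii),(iii) and the uniqueness of $u$.
\end{proof}

\begin{remark}
The last part of Theorem~\ref{thm:block} contains \cite[Theorem~2.1]{AKU1}. There, $\beta_n$, $\gamma_n$, $1/\gamma_n$ and $1/\alpha_n$ have moments of all orders, where $\alpha_n=1-E_n[\beta_{n+1}^2/\eta_{n+1}]$. Since $|\mathsf m/\mathsf a|\le E_n[\beta_{n+1}+\eta_{n+1}]/\alpha_n$, the orders \eqref{eq:xi} then have moments of all orders too. They are thus admissible in the sense of \cite{AKU1}, and Remark~\ref{rem:J} identifies the two cost functionals.
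\end{remark}

The next example gives models that satisfy the continuous-time assumptions.

\begin{ex}
Let $b_t=\exp(-\int_0^t\rho_s\,ds)$. All coefficients below are bounded and progressively measurable, and $\eps>0$ is a constant.

\smallskip(i) \emph{Volume reversion, any shape.} Let $G_t=\gamma_t\bar G$ and $A_t(\theta)=b_t\theta$, where $\bar G\ge0$ is convex, $\bar G(0)=0$ and $\bar G(e)/|e|\to\infty$ as $|e|\to\infty$. Let $\gamma$ be regular with values in a compact subset of $(0,\infty)$, let $\gamma-\int\mu\gamma\,dt$ be a martingale, and assume $\rho\ge\mu^++\eps$. Since $e\bar G'(e)\ge\bar G(e)$, the drift of $B(\theta)$ is at most $-\eps\gamma\bar G(b\theta)$. The speed of $A(\theta)$ is $O(|\theta|)$, so (S) and (C1) hold. The process $\gamma$ may be diffusive.

\smallskip(ii) \emph{Price reversion, switching depth.} Let $f_t=m_tf$, where $m$ is a positive $C^1$ function of time and of a finite Markov chain, with drift $\mu m$. Let $f>0$ be continuous with infinite mass on both half-lines, and put $F(d)=\int_0^df$ and $\tilde F(d)=\int_0^dyf(y)\,dy$. Assume $d^2f(d)\ge k\tilde F(d)$ for all $d$ and $k\rho\ge\mu^++\eps$, with a constant $k>0$. At $d=b_t\theta$, the drift of $B(\theta)$ is $-m(\rho d^2f(d)-\mu\tilde F(d))$, which is at most a negative constant times $d^2f(d)+\tilde F(d)$. The expected variation of $A(\theta)$ grows at a rate $O(|d|f(d)+|F(d)|)$. As $\tilde F/|F|\to\infty$, (S) and (C1) hold.

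\smallskip(iii) \emph{Block shape, diffusive depth.} Let $d\gamma=\gamma(\mu\,dt+\sigma\,dW)$ in a Brownian filtration, with $2\rho+\mu-\sigma^2\ge\eps$. The drifts of $\sB$ and $\sA$ are $-(2\rho+\mu-\sigma^2)\sB$ and $-(\rho+\mu-\sigma^2)\sA$, and $\sA/\sB=2/b$ is bounded. So (S) and (C2) hold.
\end{ex}

In continuous time, the structural assumption of \cite{AKU1} does not suffice for existence, even if it holds for every pair of dates.

\begin{ex}\label{ex:counter}
Consider the deterministic block-shaped model on $[0,1]$ with $\sA_t=1+t$ and $\sB_t=2-t^3$, that is, $b=2\sB/\sA$ and $\gamma=2\sB/\sA^2$. It satisfies (S) and all of (C2) except the existence of $L$. Let $x=-1$, $e=0$ and $K\ge1$. The choice $\theta_0=-1/t$, followed by closure at time $t$, gives $H_1=0$ and costs $t$. Thus $V_0^K(-1,0)=0$. But $J=0$ would force $\theta_j(\tau_{j+1}-\tau_j)=0$ for all $j<K$, hence $H_K=1$ and $J>0$. No strategy is optimal.
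\end{ex}

\begin{remark}
The first date can be chosen freely too. If the missing volume at time $0$ is $A_0(\theta)$, apply Lemma~\ref{lem:snell} to the regular process $U^K_t(A_t(\theta)-x)-B_t(\theta)$ to obtain an optimal $\tau_0$.
\end{remark}

\section{Regime-switching liquidity}\label{sec:regime}

Let $I$ be a Markov chain on $[0,T]$ with finitely many states, generator $(q_{ij})$ and $I_0=i_0$, and take its augmented filtration. The number $N$ of its switches has all exponential moments. We consider the block-shaped model with
\[
\gamma_t=\bar\gamma_{I_t}(t),\qquad b_t=\exp\Big(-\int_0^t\rho_{I_s}(s)\,ds\Big),
\]
where $\bar\gamma_i\in C^2[0,T]$ is positive and $\rho_i\in C^1[0,T]$. Define the functions
\[
a_i=\rho_i+\frac{\dot{\bar\gamma}_i}{\bar\gamma_i},\qquad
\zeta_{ij}=\frac{\bar\gamma_i}{\bar\gamma_j}-1,\qquad
\kappa_i=\frac{\bar\gamma_i}2\Big(\rho_i+a_i-\sum_jq_{ij}\zeta_{ij}\Big).
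\]
In this section we assume
\begin{equation}\label{eq:kappa}
\kappa_i(t)>0\quad\text{for all $i$ and all }t\in[0,T].
\end{equation}
In stochastic expressions, a function of the regime that is written without an index is evaluated at $I_t$ and $t$. The drift of $\sB$ is $-\kappa\sA^2$, and the drift of $\sA$ is bounded. Hence (S) and (C2) hold.

We take $x=-1$ and $e=0$ and write $V^K=V_0^K(-1,0)=\gamma_0Y_0^K$. For a grid $\pi=\{0=t_0<\dots<t_K=T\}$, let $V^\pi$ be the minimal costs when $\tau_j=t_j$ is prescribed. This is the value given by \cite[Theorem~2.1]{AKU1}. Let $\Pi_K$ be the set of grids with $K$ intervals.

The benchmark is given by the Riccati system
\begin{equation}\label{eq:ric}
\begin{gathered}
\dot v_i+\sum_jq_{ij}v_j=\lambda_ig_i^2,\qquad v_i(T)=\tfrac12\bar\gamma_i(T),\\
\lambda_i=\kappa_i+\sum_jq_{ij}\zeta_{ij}^2v_j,\qquad
g_i=\frac1{\lambda_i}\Big(a_iv_i-\sum_jq_{ij}\zeta_{ij}v_j\Big).
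\end{gathered}
\end{equation}
For a strategy, let $u_t$ be the missing volume after any orders at time $t$, and let $H_t$ be $u_t$ minus the position. Then $H_0=1$, and orders do not change $H$. Between switches and orders we have $\dot H=\dot u=-au$. At a switch from $i$ to $j$, before any order, both $H$ and $u$ jump by $\zeta_{ij}u_{t-}$. Let $H^*$ be the process that results from the feedback $u=gH$: it starts at $1$, solves $\dot H^*=-agH^*$, and is multiplied by $1+\zeta_{ij}g_i$ at a switch from $i$ to $j$. In particular, $|H^*|\le C^{N+1}$. Here and below, $C$ denotes a constant that may change from line to line.

\begin{lemma}\label{lem:ric}
System \eqref{eq:ric} has a unique positive solution on $[0,T]$. Put $V^\infty=v_{i_0}(0)$. For every strategy with $J<\infty$, the process $\delta=u-gH$ satisfies
\begin{equation}\label{eq:excess}
J=V^\infty+E\int_0^T\lambda\delta^2\,dt,\qquad
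E\sup_t|H_t-H^*_t|^2\le C\,(J-V^\infty).
\end{equation}
\end{lemma}

\begin{proof}
The differential equation says that, for all $h,u\in\R$,
\begin{equation}\label{eq:hjb}
\dot v_ih^2-2a_iv_ihu+\sum_jq_{ij}v_j(h+\zeta_{ij}u)^2+\kappa_iu^2=\lambda_i(u-g_ih)^2 .
\end{equation}
Consider the unique local solution, backwards from $T$, as long as it is positive. Since $\dot v_i+\sum_jq_{ij}v_j\ge0$, it is at most $\max_jv_j(T)$. Since $\lambda\ge\kappa$, the function $g$ is bounded. Then \eqref{eq:hjb} with $h=1$ and $u=g_i$ gives $\dot v_i\le Cv_i$. Thus $v$ stays away from $0$ and extends to $[0,T]$.

Put $\tau_{K+1}=T$ and note that $G_{\tau_K}(H_{\tau_K})=B_{\tau_K}(\theta_K)$. Optional sampling on each interval $[\tau_j,\tau_{j+1}]$ turns \eqref{eq:J} into
\[
J=E\Big[\frac{\gamma_T}2H_T^2+\int_0^T\kappa u^2\,dt\Big].
\]
If $J<\infty$, then $E\int u^2\,dt<\infty$, and hence $E\sup H^2<\infty$. By \eqref{eq:hjb}, the process $vH^2+\int(\kappa u^2-\lambda\delta^2)\,dt$ is a local martingale. Its supremum is integrable, which proves the identity. Finally, $H-H^*$ solves a linear equation with bounded coefficients, bounded jump intensities and forcing term $\delta$. Doob's and Gronwall's inequalities give $E\sup|H-H^*|^2\le CE\int\delta^2\,dt$.
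\end{proof}

The functions $g_i$ and $\lambda_i$ are $C^1$. Set
\[
s_i=\dot g_i+a_ig_i(1-g_i),\qquad\chi_{ij}=g_i-g_j+\zeta_{ij}g_i(1-g_j).
\]
As long as no order is sent, the dynamics between switches and at a switch from $i$ to $j$ are
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot H&=-a(gH+\delta),&\qquad H_t&=(1+\zeta_{ij}g_i)H_{t-}+\zeta_{ij}\delta_{t-},\\
\dot\delta&=-sH-a(1-g)\delta,&\delta_t&=\chi_{ij}H_{t-}+\big(1+\zeta_{ij}(1-g_j)\big)\delta_{t-}.
\end{aligned}
\end{equation}
An order can move $\delta$ to any value. Finally, define
\begin{gather*}
c_i=\lambda_is_i^2,\qquad r(t)=E\Big[(H^*_t)^2\sum_jq_{I_tj}\lambda_j(t)\chi_{I_tj}(t)^2\Big],\\
(\cL p)_i=\dot p_i-2a_ig_ip_i+\sum_jq_{ij}(1+\zeta_{ij}g_i)^2p_j .
\end{gather*}
The function $r$ is continuous and nonnegative. For $C^1$ functions $p_i$, the process $(H^*)^2p-\int(H^*)^2\cL p\,dt$ is a martingale.

\begin{theo}\label{thm:rate}
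In the regime-switching model, assume \eqref{eq:kappa}.
\begin{enumerate}[(i)]
\item For the best deterministic grid,
\[
\lim_{K\to\infty}K\Big(\inf_{\pi\in\Pi_K}V^\pi-V^\infty\Big)=\frac12\Big(\int_0^T\sqrt{r(t)}\,dt\Big)^2 .
\]
\item For optimal dates,
\[
\lim_{K\to\infty}K^2(V^K-V^\infty)=\frac{p_{i_0}(0)}{12},
\]
where $p$ is the largest nonnegative solution of
\begin{equation}\label{eq:p}
(\cL p)_i+3(c_ip_i^2)^{1/3}=0,\qquad p_i(T)=0 .
\end{equation}
Moreover, $p_{i_0}(0)\ge\big(E\int_0^T(c(H^*)^2)^{1/3}dt\big)^3$, with equality if there is only one regime.
\end{enumerate}
\end{theo}

\paragraph{Discussion of Theorem~\ref{thm:rate}}
By \eqref{eq:dyn}, keeping $\delta=0$ would require trading at the rate $sH^*$ and a block of size $-\chi_{ij}H^*_{t-}$ at each switch. On a grid these blocks come late, which causes the term of order $K^{-1}$. With free dates they are sent on time, and only the continuous trading has to be approximated. Equation~\eqref{eq:p} describes how to spread the orders before the future regimes are known. With one regime, part~(ii) gives an asymptotic solution of the grid problem mentioned in \cite{AA}, for block-shaped books with smooth deterministic depth.

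\begin{ex}\label{ex:two}
Let $\gamma\equiv1$ and let the $\rho_i>0$ be constant. Then $\lambda_i=\rho_i$, $g_i=v_i$ and $\chi_{ij}=v_i-v_j$.

With one regime, $V^\infty=1/(2+\rho T)$, and the limit in (ii) is $\rho^3T^3/(12(2+\rho T)^2)$. This agrees with the value $1/(2+2K\tanh\frac{\rho T}{2K})$ for equidistant dates, which are optimal by \cite{AS}.

Now take two regimes with $\rho_1\ne\rho_2$ and $q_{12},q_{21}>0$. Then $H^*>0$, $\dot v_i(T)=\rho_i/4$ and $s_i(T)=\rho_i/2$. So $\chi_{12}$ and $s_i$ are nonzero shortly before $T$, and both limits in Theorem~\ref{thm:rate} are strictly positive.
\end{ex}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}[Proof of part (i)]
Let $\pi$ have steps $\Delta_k=t_{k+1}-t_k$ and mesh $|\pi|$. We first show that
\begin{equation}\label{eq:grid}
V^\pi-V^\infty=\frac12\sum_k\Delta_k^2\,r(t_k)+O(|\pi|^2).
\end{equation}
By the Markov property, the process $\gamma Y$ of \cite{AKU1} for this grid equals $v_i(t_k)+\phi_k(i)$ at time $t_k$ in regime $i$, for deterministic vectors $\phi_k$. The last of these vectors is zero. The one-step recursion for $Y$ and \eqref{eq:hjb} give
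\begin{equation}\label{eq:phi}
\phi_k(i)=\min_{z\in\R}E\Big[\int_{t_k}^{t_{k+1}}\lambda\delta^2\,dt+\phi_{k+1}(I_{t_{k+1}})H_{t_{k+1}}^2\Big],
\end{equation}
where $(I,H,\delta)$ starts from $(i,1,z)$ at time $t_k$ and follows \eqref{eq:dyn}. In particular, $\phi_k\ge0$.

Write $\Delta=\Delta_k$ and $(H,\delta)=(H^0,\delta^0)+z(H^1,\delta^1)$, and let $\bar H$ follow the dynamics of $H^*$ from the value $1$ at $t_k$. We distinguish three cases at a time $t\in[t_k,t_{k+1}]$.
\begin{itemize}
\item If no switch has occurred, then $\delta^0=O(\Delta)$, $\delta^1=1+O(\Delta)$, $H^0-\bar H=O(\Delta^2)$ and $H^1=O(\Delta)$.
\item Exactly one switch, to $j$, has probability $q_{ij}(t-t_k)+O(\Delta^2)$. In this case $\delta^0=\chi_{ij}(t_k)+O(\Delta)$ and $H^0-\bar H=O(\Delta)$, while $\delta^1$ and $H^1$ are bounded.
\item After $l$ switches all these processes are bounded by $C^{l+1}$. So the event $l\ge2$ contributes $O(\Delta^2)$ to their first and second moments.
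\end{itemize}
Put $(P_k\phi)(i)=E[\phi(I_{t_{k+1}})\bar H_{t_{k+1}}^2]$ and $\psi_k(i)=\sum_jq_{ij}\lambda_j(t_k)\chi_{ij}(t_k)^2$. In the maximum norm, $\|P_k\|\le1+C\Delta$. The expectation in \eqref{eq:phi} equals
\begin{multline*}
(P_k\phi_{k+1})(i)+\tfrac12\Delta^2\psi_k(i)+O(\Delta^3)+z\,O(\Delta^2)+z^2\big(\lambda_i(t_k)\Delta+O(\Delta^2)\big)\\
+|\phi_{k+1}|\,O(\Delta^2+|z|\Delta+z^2\Delta).
\end{multline*}
Taking $z=0$ gives $|\phi_k|\le(1+C\Delta)|\phi_{k+1}|+C\Delta^2$, and hence $\max_k|\phi_k|\le C|\pi|$. For small mesh, the terms containing $z$ therefore sum to at least $\Delta(z^2/C-C|\pi||z|)\ge-C^3\Delta|\pi|^2$. Thus
\[
\phi_k=P_k\phi_{k+1}+\tfrac12\Delta_k^2\psi_k+O(\Delta_k|\pi|^2).
\]
Since $(P_0\cdots P_{k-1}\psi_k)(i_0)=r(t_k)$, iteration proves \eqref{eq:grid}.

Let $\eps>0$. Refine an arbitrary $\pi\in\Pi_K$ by the equidistant grid with $\lceil\eps K\rceil$ intervals. This does not increase $V^\pi$, and the mesh becomes at most $T/(\eps K)$. On the refined grid, the Cauchy--Schwarz inequality gives
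\[
\sum_k\Delta_k^2r(t_k)\ge\frac{\big(\sum_k\Delta_k\sqrt{r(t_k)}\big)^2}{K+\lceil\eps K\rceil}.
\]
Conversely, the grid that splits $\int_0^T(\sqrt r+\eps)\,dt$ into $K$ equal parts has mesh $O(1/K)$ and satisfies $K\sum_k\Delta_k^2r(t_k)\le(\int_0^T(\sqrt r+\eps)\,dt)^2+o(1)$. Let $K\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Step 1: the budget equation.} For $\eps>0$ put $c^\eps=c+\eps$, and let $p^\eps$ solve
\[
(\cL p^\eps)_i+3\big(c_i^\eps(p^\eps_i)^2\big)^{1/3}=0,\qquad p^\eps_i(T)=\eps .
\]
On the positive orthant this system is locally Lipschitz, has linear growth and implies $\dot p^\eps_i\le Cp^\eps_i$. So it has a unique positive solution on $[0,T]$.

Let $\tilde p$ be a nonnegative solution for a smaller parameter, possibly $0$. Then $\tilde p<p^\eps$. Otherwise there is a last time at which $\tilde p_i=p^\eps_i$ for some $i$. As $q_{ij}\ge0$ for $j\ne i$, the derivative of $p^\eps_i-\tilde p_i$ is strictly negative there, although this difference is positive afterwards. Hence, as $\eps\downarrow0$, the $p^\eps$ decrease to the largest nonnegative solution $p$ of \eqref{eq:p}.

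Fix $\eps$, write $\bar p=p^\eps_{i_0}(0)$, and define
\[
Z_t=\exp\Big(-\int_0^t(c^\eps/p^\eps)^{1/3}dt'\Big),\qquad n=Z\,(c^\eps/p^\eps)^{1/3},\qquad\Lambda=\frac{(H^*)^2p^\eps}{Z^3}.
\]
The processes $Z$ and $n$ are bounded above and below by positive constants, and $n$ is piecewise continuous. We have $\int_0^Tn\,dt=1-Z_T\le1-\eps'$ for a constant $\eps'>0$. By the product rule, $\Lambda$ is a martingale with $\Lambda_0=\bar p$, and $(H^*)^2p^\eps/Z^2$ has drift $-\Xi$, where
\[
\Xi=\frac{c^\eps(H^*)^2}{n^2}=\big(c^\eps(H^*)^2\Lambda^2\big)^{1/3}.
\]
The terminal value of $(H^*)^2p^\eps/Z^2$ is $(\eps(H^*_T)^2\Lambda_T^2)^{1/3}$. By H\"older's inequality, $E[(\eps(H^*_t)^2\Lambda_t^2)^{1/3}]\le C\eps^{1/3}\bar p^{\,2/3}$ for all $t$, with $C$ independent of $\eps$. Using $(c+\eps)^{1/3}\le c^{1/3}+\eps^{1/3}$, we obtain
\begin{equation}\label{eq:dual}
E\int_0^T\frac{c(H^*)^2}{n^2}\,dt\le\bar p,\qquad
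E\int_0^T\big(c(H^*)^2\Lambda^2\big)^{1/3}dt\ge\bar p-C\eps^{1/3}\bar p^{\,2/3}.
\end{equation}

\emph{Step 2: upper bound.} In this step constants may depend on $\eps$. Let $K$ be large and $M=\lfloor\eps'K\rfloor$. Close the position at $T$ or at the $M$th switch, whichever comes first. Before that, send an order at time $0$, at each switch, and whenever $K\int_0^tn$ reaches an integer. Choose its size so that $\delta=sH/(2Kn)$ directly afterwards. This uses at most $(1-\eps')K+M\le K$ orders after time $0$.

Consecutive dates are at most $C/K$ apart, and no switch lies strictly between them. By \eqref{eq:dyn}, on $[\tau_j,\tau_{j+1})$ we have
\[
|H_t|\le e^{C(t-\tau_j)}|H_{\tau_j}|,\qquad|\delta_t|\le C|H_{\tau_j}|/K .
\]
Each switch enlarges the bound on $|H|$ by a bounded factor. So $|H|+K|\delta|\le C^{N+1}$ before the closure. After an early closure we have $|\delta|\le C^{N+1}$, and such a closure requires $K\le(N+1)/\eps'$. In all cases,
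\[
K^2\int_0^T\lambda\delta^2\,dt\le(N+1)^2C^{N+1}\in L^1 .
\]
The same bounds show that $J<\infty$.

Now fix a path of $I$. For large $K$ there is no early closure. Since $\delta\to0$ uniformly, also $H\to H^*$ uniformly. Apart from at most $2N+1$ intervals, which are adjacent to a switch or to $T$, we have $\tau_{j+1}-\tau_j=(1+o(1))/(Kn_{\tau_j})$. On these intervals \eqref{eq:dyn} gives, uniformly,
\[
K\delta_t=\Big(\frac{sH^*}n\Big)_{\tau_j}\Big(\frac12-\frac{t-\tau_j}{\tau_{j+1}-\tau_j}\Big)+o(1).
\]
Hence $K^2\int\lambda\delta^2\,dt\to\frac1{12}\int c(H^*)^2n^{-2}dt$. Dominated convergence, \eqref{eq:excess} and \eqref{eq:dual} yield $\limsup K^2(V^K-V^\infty)\le\bar p/12$. Let $\eps\to0$.

\smallskip\emph{Step 3: lower bound.} For each $K$ take an optimal strategy, with dates $\tau^K_j$ and processes $H^K,\delta^K$. By Step~2 and \eqref{eq:excess}, $\sum_KE\sup|H^K-H^*|^2<\infty$. So $H^K\to H^*$ uniformly a.s. We claim that a.s.
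\begin{equation}\label{eq:path}
\liminf_{K\to\infty}\Big(K^2\int_0^T\lambda(\delta^K)^2dt+\frac1{6K}\sum_{j=1}^K\Lambda_{\tau^K_j}\Big)\ge\frac14\int_0^T\big(c(H^*)^2\Lambda^2\big)^{1/3}dt .
\end{equation}
Fix a path and a compact interval $O\subset(0,T)$ of length $l$ that contains no switch and no zero of $sH^*$. For large $K$, the function $sH^K$ has a fixed sign on $O$. Put $\hat\delta_t=\delta^K_t\exp(\int_{\min O}^ta(1-g))$. By \eqref{eq:dyn}, between orders $\hat\delta$ is monotone, and its slope has modulus at least $e^{-Cl}\min_O|sH^K|$.

If a monotone function has slope of modulus at least $\sigma$ on an interval of length $l'$, then the integral of its square is at least $\sigma^2(l')^3/12$. Suppose that $O$ contains $m$ of the dates. They cut it into at most $m+1$ pieces, so by convexity
\[
\int_O\lambda(\delta^K)^2dt\ge\frac{c_{O,K}\,l^3}{12(m+1)^2},\qquad c_{O,K}=e^{-4Cl}\min_O\lambda\cdot\min_O|sH^K|^2 .
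\]
Let $\Lambda_O=\min_O\Lambda$ and $y=(m+1)/K$. By the inequality of arithmetic and geometric means, the contribution of $O$ to the bracket in \eqref{eq:path} is at least
\[
\frac1{12}\Big(\frac{c_{O,K}l^3}{y^2}+2\Lambda_Oy\Big)-\frac{\Lambda_O}{6K}\ge\frac l4\big(c_{O,K}\Lambda_O^2\big)^{1/3}-\frac{\Lambda_O}{6K}.
\]
Sum over finitely many disjoint such intervals and let $K\to\infty$. Then let the intervals become short and exhaust $\{sH^*\ne0\}$ in measure. This proves \eqref{eq:path}.

Since $E\Lambda_{\tau^K_j}=\bar p$, Fatou's lemma and \eqref{eq:dual} give
\[
\liminf_{K\to\infty}K^2(V^K-V^\infty)\ge\frac14\big(\bar p-C\eps^{1/3}\bar p^{\,2/3}\big)-\frac{\bar p}6 .
\]
The right-hand side tends to $p_{i_0}(0)/12$ as $\eps\to0$.

Finally, \eqref{eq:path} also holds for the constant $\Lambda=(E\int(c(H^*)^2)^{1/3}dt)^3$, which gives the stated bound on $p_{i_0}(0)$. With one regime, $((H^*)^2p^\eps)^{1/3}$ has derivative $-(c^\eps(H^*)^2)^{1/3}$. Integrating and letting $\eps\to0$ gives equality.
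\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Under (C2), put $\Gamma_t=E_t[\sup_s2/\gamma_s]+L^2\sB_t$. By Doob's inequality and (S), $\sup_t\Gamma_t\in L^1$. Let $\mathcal U$ be the class of regular fields $U$ with $0\le U\le G$. Under (C2) we require in addition that $U_t(h)=\sU_th^2$ with $\sU\ge1/\Gamma$. Then $G\in\mathcal U$. Steps 1--3 show that, for $U\in\mathcal U$ in place of $U^{k-1}$, the minimum in \eqref{eq:rec} is attained and is given by a field $U'\in\mathcal U$ with $U'\le U$. Part~(i) then follows by induction.

\smallskip\emph{Step 1: minimization over the date.} The field $\Phi_t(y,\theta)=U_t(y+A_t(\theta))-B_t(\theta)$ is regular, and $|\Phi|\le\Theta_R$ for $|y|,|\theta|\le R$. Let $S$ be its envelope from Lemma~\ref{lem:snell}. Then
\[
w_t(h,\theta)=S_t(h-A_t(\theta),\theta)+B_t(\theta)
\]
is a regular field, and $w_\tau(h,\theta)=\min_{\nu\ge\tau}\cR_{\tau,\nu}U(h,\theta)$ for all $\cF_\tau$-measurable $h,\theta$. By (S) we have $w\ge0$, and the choice $\nu=\tau$ shows that $w_t(h,\theta)\le U_t(h)$.

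\smallskip\emph{Step 2: large orders do not help.} We show that for every $R>0$, a.s.,
\begin{equation}\label{eq:tail}
\lim_{R'\to\infty}\ \sup_{t\in\bT}\ \sup_{|h|\le R,\ |\theta|\ge R'}\big(U_t(h)-w_t(h,\theta)\big)=0 .
\end{equation}
We derive the bounds below for fixed $t,h,\theta$. They extend to all arguments outside one null set, by continuity in $(h,\theta)$ and right-continuity in $t$.

\emph{Under (D).} We have $w_T=U_T$. Let $t<T$. On $\{\nu=t\}$ the variable $\cR_{t,\nu}U(h,\theta)$ equals $U_t(h)$, and on $\{\nu>t\}$ it is at least $E_t[B_t(\theta)-B_{t+1}(\theta)]$ by (S). So $w_t(h,\theta)=U_t(h)$ for all $|h|\le R$ once $|\theta|$ is large enough.

\emph{Under (C1).} Put
\[
\eps_i=\sup\{U_t(h)-U_t(h+y)-i|y|:\ t\in\bT,\ |h|\le R,\ y\in\R\}.
\]
Then $0\le\eps_i\le\Theta_R$, and only $|y|\le\Theta_R/i$ matters in the supremum. A c\`adl\`ag path has relatively compact range, so the functions $U_t$, $t\in\bT$, are a.s.\ locally equicontinuous. Hence $\eps_i\downarrow0$. By Doob's maximal inequality and monotonicity, $\sup_tE_t[\eps_i]\to0$ a.s. Let $\Delta^i$ be the processes from Lemma~\ref{lem:short} for $\Psi=U$ and $\mathsf C_t=t$. For $|h|\le R$ and $|\theta|\ge R_i$, condition (C1) gives
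\[
\cR_{t,\nu}U(h,\theta)\ge E_t\big[U_\nu(h)+i(\nu-t)\big]-E_t[\eps_i]\ge U_t(h)-\Delta^i_t-E_t[\eps_i].
\]
This proves \eqref{eq:tail}.

\emph{Under (C2).} Let $\mathsf C$ be the increasing process in the Doob--Meyer decomposition of $\sB$. It is continuous, because $\sB$ is regular and $\sup\sB\in L^1$. It is also strictly increasing. Indeed, for rational $t<T$ the time $\nu=\inf\{t'>t:\mathsf C_{t'}>\mathsf C_t\}\wedge T$ satisfies $E_t[\sB_\nu]=\sB_t$, and so $\nu=t$ by (C2).

For $\cF_t$-measurable $\ell$ we have $\sU_\nu y^2\ge2\ell y-\ell^2/\sU_\nu$ for all $y$. By (C2), $|E_t[\sA_\nu-\sA_t]|\le LE_t[\mathsf C_\nu-\mathsf C_t]$. Therefore
\begin{equation}\label{eq:conj}
\cR_{t,\nu}U(h,\theta)\ge2\ell h-\ell^2E_t[1/\sU_\nu]+\big(\theta^2-2L|\ell\theta|\big)E_t[\mathsf C_\nu-\mathsf C_t].
\end{equation}
First take $\ell=h/\Gamma_t$. Since $\theta^2-2L|\ell\theta|\ge-L^2\ell^2$, since $1/\sU\le\Gamma$, and since $\Gamma+L^2\mathsf C$ is a martingale, we get
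\begin{equation}\label{eq:low}
w_t(h,\theta)\ge h^2/\Gamma_t .
\end{equation}
Next take $\ell=\sU_th$, and let $\Delta^i$ be the processes from Lemma~\ref{lem:short} for $\Psi=-1/\sU$ and this $\mathsf C$. Wherever $\theta^2-2L|\ell\theta|>i\ell^2$, inequality \eqref{eq:conj} gives
\[
w_t(h,\theta)\ge2\ell h-\ell^2\big(1/\sU_t+\Delta^i_t\big)=U_t(h)-\sU_t^2h^2\Delta^i_t .
\]
The paths of $\sU$ are bounded, so \eqref{eq:tail} follows.

\smallskip\emph{Step 3: minimization over the order size.} Put $U'_t(h)=\inf_\theta w_t(h,\theta)$, so that $0\le U'\le U$. The fields $\min_{|\theta|\le R'}w_t(h,\theta)$ are regular, and
\[
0\le\min_{|\theta|\le R'}w_t(h,\theta)-U'_t(h)\le\sup_{|\theta|\ge R'}\big(U_t(h)-w_t(h,\theta)\big).
\]
By \eqref{eq:tail}, $U'$ is regular. The function $w_\tau(h,\cdot)$ is continuous, is at most $U_\tau(h)$, and tends to $U_\tau(h)$ at $\pm\infty$. So it attains its infimum. Let $\theta$ be the minimizer of least modulus, taking the positive one in case of a tie. It is $\cF_\tau$-measurable, and Step~1 provides a matching $\nu$. Under (C2), the identity $w_t(h,h\theta)=h^2w_t(1,\theta)$ and \eqref{eq:low} show that $U'$ has the required quadratic form. Thus $U'\in\mathcal U$.

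\smallskip\emph{Step 4: proof of (ii).} For a strategy in $\cA^K_\tau(x)$ and $j<K$, part~(i) gives
\[
\varrho_j:=\cR_{\tau_j,\tau_{j+1}}U^{K-j-1}(H_j,\theta_j)-U^{K-j}_{\tau_j}(H_j)\ge0 .
\]
In \eqref{eq:J}, condition successively on $\cF_{\tau_{K-1}},\dots,\cF_{\tau_0}$ and use \eqref{eq:H}. Only nonnegative terms are involved, and we obtain
\[
J=U^K_\tau(e-x)-G_\tau(e)+\sum_{j<K}E_\tau[\varrho_j].
\]
By (i), the pairs $(\tau_{j+1},\theta_j)$ can be chosen one after another so that all $\varrho_j$ vanish. This proves (ii).

\smallskip\emph{Step 5: proof of (iii).} For a strategy in $\cA^K_n(x)$, let $A_t(\vartheta_t)$ be the missing volume after all orders at the date $t$. Thus $\vartheta_t=\theta_j$ for $\tau_j\le t<\tau_{j+1}$, and $\vartheta_t=\theta_K$ for $t\ge\tau_K$. We have $G_{\tau_K}(H_K)=B_{\tau_K}(\theta_K)$. Optional sampling between consecutive orders and between $\tau_K$ and $T$, localized on the sets $\{|\theta_j|\le R\}$, gives
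\[
J=-G_n(e)+E_n\Big[\sum_{t=n}^{T-1}E_t\big[B_t(\vartheta_t)-B_{t+1}(\vartheta_t)\big]+B_T(\vartheta_T)\Big].
\]
So $J$ depends only on the net trades at the dates $n,\dots,T$, and these form a strategy in $\cA_n^{T-n}(x)$. Conversely, every strategy in $\cA_n^{T-n}(x)$ can be extended by orders of size zero. Hence $V^K_n=V^{T-n}_n$, and netting preserves optimality. The netted optimal strategy has $\tau_1=n+1$, so by (ii) this date attains the minimum in \eqref{eq:rec}.\qed

\section{Optimal stopping with a parameter}\label{app:stop}

Call a regular field $\Phi$ \emph{dominated} if $\sup_t\sup_{|z|\le R}|\Phi_t(z)|\in L^1$ for all $R$. We use the following classical result; see \cite[Chapter~II]{EK} and \cite[Chapter~I]{PS}. Let $\Phi$ be a real regular process with $\sup|\Phi|\in L^1$. Then there is a submartingale $S$ of class (D), c\`adl\`ag in continuous time, with $S_\tau=\essinf_{\nu\ge\tau}E_\tau[\Phi_\nu]$ for all $\tau$. The infimum is attained at $\nu(\tau)=\inf\{t\ge\tau:S_t=\Phi_t\}$.

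\begin{lemma}\label{lem:snell}
For every dominated regular field $\Phi$ there is a regular field $S$, its \emph{envelope}, such that $S_\tau(z)=\min_{\nu\ge\tau}E_\tau[\Phi_\nu(z)]$ for all $\tau$ and all $\cF_\tau$-measurable $z$.
\end{lemma}

\begin{proof}
First fix $z$ and omit it from the notation. In continuous time, let $\tau_i\uparrow\tau$. The times $\nu(\tau_i)$ increase to some $\nu\ge\tau$, and
\[
E[S_\tau]\ge E[S_{\tau_i}]=E[\Phi_{\nu(\tau_i)}]\to E[\Phi_\nu]\ge E[S_\tau].
\]
So the compensator of $S$ is continuous. Its martingale part is regular by assumption, and hence $S$ is regular.

Let $\omega_R(\eps)$ be the supremum of $|\Phi_t(z)-\Phi_t(z')|$ over all $t$ and all $|z|,|z'|\le R$ with $|z-z'|\le\eps$. Paths of $\Phi$ have relatively compact range, so $\omega_R(\eps)\downarrow0$ a.s.\ and in $L^1$ as $\eps\downarrow0$. For rational $z,z'$ as above, $|S_t(z)-S_t(z')|\le E_t[\omega_R(\eps)]$. By Doob's maximal inequality and monotonicity, the right-hand side tends to $0$ a.s., uniformly in $t$. Thus $S$ extends from rational arguments to a regular field.

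For $\cF_\tau$-measurable $z$, the identity $S_\tau(z)=\essinf_\nu E_\tau[\Phi_\nu(z)]$ follows by approximating $z$ with rational-valued variables. To see that the infimum is attained, apply the classical result to the regular processes $1_{\{l\le|z|<l+1,\ t\ge\tau\}}(\Phi_t(z)-\Phi_\tau(z))$, $l\in\N_0$, and paste the optimal times together.
\end{proof}

\begin{lemma}\label{lem:short}
Let time be continuous, let $\Psi$ be a dominated regular field, and let $R>0$. Let $\mathsf C$ be adapted, continuous, strictly increasing and integrable. Then there are regular processes $\Delta^i\ge0$ with $\sup_t\Delta^i_t\to0$ a.s.\ such that
\[
E_\tau\big[\Psi_\nu(z)+i(\mathsf C_\nu-\mathsf C_\tau)\big]\ge\Psi_\tau(z)-\Delta^i_\tau\qquad\text{for all }\tau\le\nu,\ |z|\le R,\ i\in\N .
\]
\end{lemma}

\begin{proof}
Let $S^i$ be the envelope of $\Psi+i\mathsf C$, and put $\Delta^i_t=\max_{|z|\le R}(\Psi_t(z)+i\mathsf C_t-S^i_t(z))$. These processes are regular and nonnegative, decrease in $i$, and satisfy the asserted inequality.

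Fix $\tau$. Choose an $\cF_\tau$-measurable maximizer $z_i$ and an optimal time $\nu_i$ for it. Then
\[
0\le\Delta^i_\tau=E_\tau\big[\Psi_\tau(z_i)-\Psi_{\nu_i}(z_i)-i(\mathsf C_{\nu_i}-\mathsf C_\tau)\big].
\]
As $\Psi$ is dominated, $E[\mathsf C_{\nu_i}-\mathsf C_\tau]=O(1/i)$. Since $\mathsf C$ is strictly increasing, $\nu_i\to\tau$ in probability. Right-continuity and dominated convergence give
\[
E[\Delta^i_\tau]\le E\max_{|z|\le R}|\Psi_\tau(z)-\Psi_{\nu_i}(z)|\to0 .
\]
So $\Delta^i_\tau\downarrow0$ a.s.\ for every stopping time $\tau$.

For $\eps>0$, the times $\tau_i=\inf\{t:\Delta^i_t>\eps\}\wedge T$ increase to a stopping time $\tau$. On the event $\{\sup_t\Delta^i_t>\eps\text{ for all }i\}$ we have $\Delta^l_{\tau_i}\ge\Delta^i_{\tau_i}\ge\eps$ for $i\ge l$. By regularity, $\Delta^l_\tau\ge\eps$ for all $l$ on this event, so it has probability zero.
\end{proof}

\end{document}
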